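# Locating the Transition Layer in Semi-Open Transformers: When Hiding One Layer Forces Rank Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

A vendor can deploy a language model on a customer's hardware while keeping a few layers secret. Huang et al. (2024) support hiding early layers with a theorem: if the hidden layer lies below some relative depth $\alpha^*$, a randomly distilled replica almost surely has rank-one output on every input. We show that this statement is false as written, prove a corrected one, and locate the transition. Let $n$ be the number of tokens and $c$ the bound on the victim's attention logits. For small $c$, we find that (1) below the transition, the replica almost surely collapses on exactly those inputs whose tokens are not symmetric about the origin; (2) the transition lies at $\alpha^*=1-qc/(n\ln2)+O(c^2)$, where $q$ is the largest odd integer not exceeding $n-2$; and (3) the degree of collapse is bounded above and below by an odd-moment score of the state entering the hidden layer. The unprotected top part of the network is, to first order, at least $q$ times as wide as the earlier formula predicts. A restriction on $c$ is necessary, since $\alpha^*=0$ when $c>n$.

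## 1 Introduction

In semi-open deployment, most layers of a model are given to the user and the rest run in protected hardware. An attacker can try to learn substitutes for the protected layers from queries. The vendor therefore has to decide which layers to protect.

Huang et al. (2024) observed experimentally that early layers protect better than late ones. Their Theorem 1 explains this in a residual attention network of depth $L$ whose layer $\alpha L$ is replaced. It asserts that every weight bound has a threshold $\alpha^*\in(0,1)$ with two properties. Below it, a random replacement almost surely gives a rank-one limiting output for every victim and every nonzero input in a countable domain. Above it, some victim and input retain higher rank.

Their proof uses the claim that each layer exactly doubles the sum of the tokens (their Lemma 2). That would hold for column-stochastic attention, but softmax attention is only row-stochastic. The proof also asserts, without an argument, that the replacements which fail to cause collapse form a null set. For some inputs this set is the whole parameter space. This leaves open *whether a transition layer exists in this model, and where it lies*.

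We answer both questions for small logits. A replaced layer converts asymmetry of the tokens into an error in their mean, and later layers nearly double this error. Earlier layers can make the asymmetry exponentially small. The transition occurs where the two rates balance. Our contributions are the following.

- We prove almost sure collapse below an explicit depth, for arbitrary layer-dependent victims, and identify all exceptional inputs (Theorem 1(1)).
- We construct victims that escape collapse above that depth. The two bounds differ by $O(c^2)$ (Theorem 1(2)).
- We give two-sided finite-depth bounds for each victim and input, in terms of a score computed from a forward pass (Theorem 2).
- We show that neither the exclusion of symmetric inputs nor a bound on $c$ can be dropped (Propositions 1 and 2).

## 2 Preliminaries

### 2.1 Security Threat: Distillation of One Layer

**Victim model.** An input is a nonzero matrix $X\in\mathbb R^{n\times d}$ whose rows $x_1,\dots,x_n$ are tokens. Throughout, $n\ge5$, $d\ge2$ and $d_Q\ge1$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The layer of Huang et al. with parameters $K,Q\in\mathbb R^{d\times d_Q}$ is

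$$
\varphi_W(X)=X+\operatorname{softmax}\!\left(\frac{XWX^\top}{\|X\|_F^2}\right)X,\qquad W=\frac{QK^\top}{\sqrt{d_Q}},
$$

where softmax acts on rows. They leave the norm in the denominator unspecified, and we take the Frobenius norm.

A *victim* is a sequence $(K_l,Q_l)_{l\ge1}$ with $\|K_l\|,\|Q_l\|\le D$. Thus

$$\|W_l\|\le c:=D^2/\sqrt{d_Q}.$$

Its hidden states are $X_0=X$ and $X_l=\varphi_{W_l}(X_{l-1})$.

**Adversary's replica.** The adversary replaces layer $k$ by a layer with parameters $(\hat K,\hat Q)$. At depth $L$ the replica computes

$$
\hat f_{k,L}(X)=\varphi_{W_L}\circ\dots\circ\varphi_{W_{k+1}}\circ\varphi_{\hat W}(X_{k-1}).
$$

A random pair $(\hat K,\hat Q)$ is *$R$-admissible* if it has a joint density and $\|\hat K\|,\|\hat Q\|\le R\,d_Q^{1/4}$. The same pair is used for all $k$ and $L$. The victim satisfies this norm bound with $\sqrt c$ in place of $R$, so the adversary's weights may be much larger than the victim's.

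### 2.2 Problem Formulation

Write $X=\mathbf 1\mu^\top+Z$, where $\mu=\mu(X)$ is the mean token and $Z=Z(X)$ is the centered part. Put

$$y(X)=\mu/\|Z\|_F,$$

with $|y|=\infty$ when $Z=0$.

Fix $\alpha\in(0,1)$ and let $k=\lceil\alpha L\rceil$. The replica **collapses** on $X$ if $|y(\hat f_{k,L}(X))|\to\infty$ as $L\to\infty$. Equivalently, every limit point of the normalized output $\hat f_{k,L}(X)/\|\hat f_{k,L}(X)\|_F$ has identical rows. In particular, every limit point then has rank one.

We call $X$ **antipodal** if $-X$ is a row permutation of $X$.

Call $\alpha$ *protective* if, for every victim, every non-antipodal input and every $R$-admissible pair, almost surely all limit points of the normalized output have rank one. We want to determine

$$
\alpha^*=\sup\{\alpha_0\in[0,1]:\text{ every }\alpha\in(0,\alpha_0)\text{ is protective}\}.
$$

## 3 Methodology

### 3.1 Location of the Security Transition

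Let $q$ be the largest odd integer with $q\le n-2$, and define

$$
\rho=1+\frac{2\sinh(c/2)}{n-2+2\cosh(c/2)},\qquad \bar\alpha=\frac1{1+q\log_2\rho}.
$$

**Theorem 1.** *For each $R>0$ there are $c_0,C>0$, depending only on $n$ and $R$, such that the following hold with $k=\lceil\alpha L\rceil$.*

*(1) Let $c\le c_0$ and $0<\alpha<\bar\alpha-Cc^2$. Fix any victim, any countable set $\mathcal X$ of inputs and any $R$-admissible pair. Almost surely, for every $X\in\mathcal X$, the replica collapses on $X$ if and only if $X$ is not antipodal. The collapse is exponentially fast in $L$.*

*(2) Let $c>0$ be arbitrary and $\bar\alpha<\alpha<1$. There are a victim, a non-antipodal input and depths $L_j\to\infty$ such that, for every pair $(\hat K,\hat Q)$, the normalized outputs converge along $L_j$ to a matrix whose rows are not all equal. For Lebesgue-almost every pair, this matrix has rank two.*

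*Consequently, for $c\le c_0$ we have $\bar\alpha-Cc^2\le\alpha^*\le\bar\alpha$, and*

$$
\alpha^*=1-\frac{q}{n\ln2}\,c+O(c^2).
$$

**Remark 1.** Appendix A contains all proofs. The constants do not depend on $d$ or $d_Q$. Hence part (1) covers any fixed weight bound $D$ once the head dimension is large enough.

**Remark 2.** The value proposed in the appendix of Huang et al. is $\log_2\frac2{1+\beta_D}$, where $\beta_D$ is the largest norm of an attention matrix restricted to $\mathbf 1^\perp$. The expansion (5) below gives $\beta_D\le c/n+O(c^2)$. Their unprotected fraction of layers is therefore at most $c/(n\ln2)+O(c^2)$. The correct leading term is $q$ times this, and its coefficient does not vanish as the context grows.

### 3.2 Token Asymmetry: A Score That Predicts Collapse

Theorem 1 concerns the worst victim and input. For a particular victim and input, define

$$
a(X)=\max_{\substack{1\le p\le n\\ p\text{ odd}}}\ \max_{|v|=1}\Big|\sum_{i=1}^n\langle x_i,v\rangle^p\Big|,\qquad S(X)=a\big(X/\|X\|_F\big)+|y(X)|.
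$$

The **asymmetry score** $S$ vanishes exactly on antipodal matrices.

**Theorem 2.** *There are $c_0,C>0$, depending only on $n$ and $R$, such that the following hold for $c\le c_0$.*

*(1) Fix a victim, an input and an $R$-admissible pair. Almost surely, for all sufficiently large $L$ and all $1\le k\le L$,*

$$
L^{-C}(2-Cc)^{L-k}S(X_{k-1})\le\big|y(\hat f_{k,L}(X))\big|\le C(2+Cc)^{L-k}S(X_{k-1}).
$$

*The upper bound holds at every depth, for every pair satisfying the norm bound.*

*(2) For each non-antipodal $X$ there is $\kappa>0$ such that, for every victim and every $l\ge0$,*

$$S(X_l)\ge\kappa\exp\big(-(qc/n+Cc^2)\,l\big).$$

**Remark 3.** A single weight-tied victim exhibits both sides of the transition. Take $W_l=c\,e_1e_1^\top$ and the input $X^\star$ of Appendix A.4. The victim's states have mean zero, and $S(X_l)=\rho^{-ql+o(l)}$. For $\alpha<\bar\alpha-Cc^2$, the replica almost surely collapses, so its normalized output becomes orthogonal to the victim's. For $\alpha>\bar\alpha+Cc^2$, the upper bound in Theorem 2 gives $y(\hat f_{k,L}(X^\star))\to0$ along all depths.

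## 4 Necessity of the Hypotheses

### 4.1 Antipodal Inputs

**Proposition 1.** *For every $D$ and $\alpha$, no replica collapses on an antipodal input. If the victim's weights are zero, the normalized output is independent of $L$ and has the rank of the input.*

The input with rows $e_1,-e_1,e_2,-e_2,0,\dots,0$ therefore contradicts part (1) of the theorem of Huang et al., whatever value is chosen for its threshold.

### 4.2 Large Logits

**Proposition 2.** *If $c>n$, there are a victim and a non-antipodal input such that, for every $(\hat K,\hat Q)$, the output $\hat f_{k,L}(X)$ is the same rank-two matrix for all $2\le k\le L$. Hence $\alpha^*=0$.*

## 5 Related Works

**Layer-wise protection.** The closest work is Huang et al. (2024). The model, the notion of a transition layer, and the comparison between growth along $\mathbf 1$ and growth orthogonal to it are theirs. We know of no later correction or sharpening of their theorem.

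**Rank collapse.** Dong et al. (2021) proved collapse for attention without skip connections. Noci et al. (2022), Joseph et al. (2024), Alman and Song (2025) and Cirrincione (2026) study when residual connections do or do not prevent it. Wu et al. (2024) treat masks and normalization. Geshkovski et al. (2023) prove clustering of rescaled tokens, and Altafini (2026) classifies the equilibria of weight-tied discrete-time attention on the sphere. Lu (2026) uses the mean and centered decomposition and notes that row-stochastic attention leaks centered variation into the mean. Konda (2026) expands both components near consensus. Our problem needs in addition a lower bound on the leak caused by one random layer, valid on states that may be exponentially close to antipodal.

**Tools.** Lemma 1 is a finite-horizon form of Hadamard's graph transform (see Hirsch et al., 1977). Lemma 6 is a quantitative relative of the theorem of Schwarz (1975) on smooth invariants. Measuring all Taylor coefficients against finitely many generators is an idea familiar from Bautin ideals. The other classical results we need are stated where they are used.

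## 6 Conclusion

For small logits, the model has a transition layer once antipodal inputs are set aside. Its position is fixed by two rates. Layers before the hidden one can suppress asymmetry by a factor of about $e^{qc/n}$ each, and layers after it amplify the resulting error by about two each.

## Limitations

The constants $c_0$ and $C$ are not explicit, and the proof gives a very small $c_0$ for large $n$. For $c_0<c\le n$ we prove only $\alpha^*\le\bar\alpha$. The collapse results use smoothness of the Frobenius norm and do not cover spectral normalization. For distilled weights with an unbounded density support, they hold almost surely on the event that the norm bound is met.

Collapse of the replica is evidence of protection only where the victim itself does not collapse, as in Remark 3. Such inputs are exceptional in this model: among inputs with a given row space and centered part, Lemma 1 allows at most one. The model has no value matrices, masks or feed-forward blocks, and our results do not bear on the experiments of Huang et al.

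## References

- J. Alman and Z. Song. 2025. Only large weights (and not skip connections) can prevent the perils of rank collapse. arXiv preprint.
- C. Altafini. 2026. Asymptotic analysis of discrete-time self-attention dynamics in transformers. arXiv:2610.13518.
- J. Bochnak, M. Coste and M.-F. Roy. 1998. *Real Algebraic Geometry*. Springer.
- A. Carbery, M. Christ and J. Wright. 1999. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12.
- G. Cirrincione. 2026. Rank, head-channel non-identifiability, and symmetry breaking. arXiv:2604.23681.
- Y. Dong, J.-B. Cordonnier and A. Loukas. 2021. Attention is not all you need. arXiv:2103.03404.
- B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet. 2023. The emergence of clusters in self-attention dynamics. arXiv:2305.05465.
- M. Hirsch, C. Pugh and M. Shub. 1977. *Invariant Manifolds*. Springer.
- H. Huang, Y. Li, B. Jiang, B. Jiang, L. Liu, R. Sun, Z. Liu and S. Liang. 2024. A middle path for on-premises LLM deployment: Preserving privacy without sacrificing model confidentiality. arXiv:2410.11182.
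- F. A. Joseph, J. Sieber, M. Zeilinger and C. Amo Alonso. 2024. Lambda-skip connections. arXiv:2410.10609.
- P. Kergin. 1980. A natural interpolation of $C^K$ functions. *J. Approx. Theory* 29.
- P. V. Konda. 2026. The identifiability and observability of deep normalized attention. arXiv:2610.09620.
- P. Lu. 2026. Mean mode screaming. arXiv:2605.06169.
- C. Micchelli. 1980. A constructive approach to Kergin interpolation in $\mathbb R^k$. *Rocky Mountain J. Math.* 10.
- L. Noci et al. 2022. Signal propagation in transformers: Theoretical perspectives and the role of rank collapse. arXiv:2206.03126.
- G. Schwarz. 1975. Smooth functions invariant under the action of a compact Lie group. *Topology* 14.
- H. Weyl. 1939. *The Classical Groups*. Princeton University Press.
- X. Wu, A. Ajorlou, Y. Wang, S. Jegelka and A. Jadbabaie. 2024. On the role of attention masks and LayerNorm in transformers. arXiv:2405.18781.

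## A Proofs

We first record basic properties of a layer. We then bound the mean and the asymmetry separately and combine the bounds. Two technical lemmas, independent of the rest, appear in Section A.6.

### A.1 Model Overview

Constants written $C$, $O(\cdot)$ or $\asymp$ depend only on $n$ and $R$, and $C$ may change from line to line. We assume $c\le c_0$ and decrease $c_0$ finitely many times. The proofs of Theorem 1(2) and the two propositions do not use this assumption.

**Symmetry.** For every permutation matrix $\Pi$ and scalar $\lambda\ne0$,

$$\varphi_W(\lambda\Pi X)=\lambda\Pi\varphi_W(X).$$

Hence layers preserve antipodality. Call a function $f$ *odd symmetric* if $f(\pm\Pi X)=\pm f(X)$ for all $\Pi$.

**One layer.** Let $A$ be the attention matrix, $J=\mathbf 1\mathbf 1^\top/n$ and $E=A-J$. Since $A$ is positive and stochastic, $I+A$ is invertible by the Perron–Frobenius theorem. Layers therefore preserve the row space. With primes denoting the next state, $E\mathbf 1=0$ gives

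$$
\mu'=2\mu+\tfrac1nZ^\top E^\top\mathbf 1,\qquad Z'=Z+(I-J)EZ.\tag{1}
$$

If $\|W\|\le c$, then $\|E\|\le Cc$. If $\|W\|\le R^2$, then $A$ lies in a compact set of positive stochastic matrices. For each of these, $(I-J)(I+A)$ is injective on $\mathbf 1^\perp$, because $I+A$ is invertible and preserves $\mathbb R\mathbf 1$. Thus

$$
|\mu'-2\mu|\le C\|Z\|_F,\qquad\|Z'\|_F\asymp\|Z\|_F\qquad(\|W\|\le R^2).\tag{2}
$$

Taking $p=1$ in the definition of $a$ gives

$$
a(X/\|X\|_F)\ge\frac{n|y|}{\sqrt{1+n|y|^2}}\ge\min\{1,|y|\}.\tag{3}
$$

**Reduction of dimension.** For Theorem 2, fix the input and let the columns of $P\in\mathbb R^{d\times m}$ be an orthonormal basis of its row space, so $m\le n$. Replace each state $X$ by $XP$ and each $W$ by $P^\top WP$. This preserves the dynamics, $|y|$ and $S$. All states now have full column rank $m$.

The pair $(Q,K)=d_Q^{-1/4}(P^\top\hat Q,P^\top\hat K)$ has a density. We describe the distilled layer by a parameter $\omega\in\Omega$ as follows.

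- If $d_Q<m$, let $\omega=(Q,K)$, $W(\omega)=QK^\top$ and $\Omega=\{\|Q\|,\|K\|\le R\}$.
- If $d_Q\ge m$, let $\omega=W(\omega)=QK^\top$ and $\Omega=\{\|\omega\|\le R^2\}$. This parameter has a density by Fubini's theorem, since $Q\mapsto QK^\top$ is a linear surjection for almost every $K$.

Only finitely many parameter spaces occur for each $n$. Let $\Omega^+$ be the closed $1$-neighborhood of $\Omega$, and put

$$N=2n^{2n},\qquad N_0=2\cdot n!,\qquad r=N+N_0+1.$$

### A.2 Bounds on the Mean Component

When $Z\ne0$, write $z=Z/\|Z\|_F$. The first lemma replaces the exact doubling claimed by Huang et al. What nearly doubles is the deviation of $y$ from a small function of $z$.

**Lemma 1.** *For $0\le k\le L$ there is a smooth odd symmetric map $h$ from centered matrices to $\mathbb R^m$, depending only on $W_{k+1},\dots,W_L$, with $\|h\|_{C^r}\le Cc$ and the following property. Put $\Delta=y-h(z)$. For every $Y$ with $Z(Y)\ne0$,*

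$$
(2-Cc)^{L-k}|\Delta(Y)|\le\big|y(\varphi_{W_L}\circ\dots\circ\varphi_{W_{k+1}}(Y))\big|\le(2+Cc)^{L-k}|\Delta(Y)|.
$$

*Proof.* By homogeneity and (1), layer $l$ acts as

$$y'=2y+u_l(y,z),\qquad z'=z+v_l(y,z).$$

The maps $u_l,v_l$ are jointly smooth in $(y,z,W_l)$ and vanish when $W_l=0$. Extend them to all centered $z$ by evaluating at $z/\|z\|_F$ and multiplying by a fixed smooth cutoff in $(|y|,\|z\|_F)$. Choose the cutoff equal to one on $\{|y|\le1,\|z\|_F=1\}$ and supported in $\{|y|<2,\frac12<\|z\|_F<2\}$.

The modified layer commutes with permutations and negation, and agrees with the true layer when $|y|\le1$. The modified $u_l,v_l$ and their derivatives through order $r$ have norm at most some $\eta=Cc$.

Set $h_L=0$. Given $h_l$, define $h_{l-1}(z)$ as the solution $y$ of

$$2y+u_l(y,z)-h_l\big(z+v_l(y,z)\big)=0.\tag{4}$$

We show by backward induction that $\|\nabla^jh_l\|_\infty\le2\eta$ for $0\le j\le r$. Under this hypothesis, the left side of (4) is $2y$ plus a function that is $O(\eta)$-Lipschitz in $y$. So the solution $g=h_{l-1}$ exists and is unique. It is smooth by the implicit function theorem and odd symmetric by uniqueness. Also $2|g|\le3\eta$.

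Suppose the bound holds for the derivatives of $g$ of order less than $j$. Differentiate

$$2g=h_l\big(z+v_l(g,z)\big)-u_l(g,z)$$

$j$ times. On the right, the terms containing $\nabla^jg$ have total coefficient $O(\eta)$. The terms $\nabla^jh_l$ and $\nabla_z^ju_l$ contribute at most $3\eta$. Every other term contains at least two factors of size $O(\eta)$. Pointwise, therefore,

$$(2-C\eta)\|\nabla^jg\|\le3\eta+C\eta^2,$$

which closes the induction for small $c$.

Let $\Delta_l=y_l-h_l(z_l)$ along the true trajectory starting from $Y$ at time $k$. If $|y_{l-1}|\le1$, then $\Delta_l$ is the left side of (4) at $(y_{l-1},z_{l-1})$. Subtracting its value zero at $(h_{l-1}(z_{l-1}),z_{l-1})$ gives

$$|\Delta_l-2\Delta_{l-1}|\le Cc|\Delta_{l-1}|.$$

If $|y_{l-1}|>1$, then (1) gives $|y_l-2y_{l-1}|\le Cc|y_{l-1}|$, and the same inequality follows from $|h_l|,|h_{l-1}|\le Cc$. Take $h=h_k$ and use $\Delta_L=y_L$. ∎

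Next we show that the mean produced by the distilled layer,

$$G(\omega,X)=\mu\big(\varphi_{W(\omega)}(X)\big),$$

detects asymmetry near every parameter value.

**Lemma 2.** *If $\|X\|_F=1$ and $\omega_0\in\Omega$, then*

$$a(X)\le C\max_{|\beta|\le N}|\partial_\omega^\beta G(\omega_0,X)|.$$

*Proof.* Denote the maximum by $\delta$. We first transfer this bound from $\omega_0$ to the origin. Multiplying $G$ by the product $\mathcal D=\prod_i\sum_je^{x_i^\top Wx_j}$ of the softmax denominators gives

$$
g=\mathcal DG=\sum_{j_1,\dots,j_n}\Big(\mu+\frac1n\sum_ix_{j_i}\Big)\exp\Big(\sum_ix_i^\top Wx_{j_i}\Big).
$$

This entire function has $M=n^n$ terms. On $\Omega$, both $\mathcal D$ and $1/\mathcal D$ have bounded derivatives through order $N$. So the derivatives of $g$ at $\omega_0$ through order $N$ are $O(\delta)$.

Suppose $\psi(t)=\sum_{i=1}^MP_i(t)e^{\lambda_it}$ with $\deg P_i<b\le M$ and complex $|\lambda_i|\le C$. Then $\psi$ solves $\prod_i(\partial_t-\lambda_i)^b\psi=0$, a monic equation with bounded coefficients. Grönwall's inequality gives

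$$|\psi(1)|\le C\max_{j<bM}|\psi^{(j)}(0)|.$$

Let $\omega_1$ lie in the complex unit polydisc. If $\omega=W$, apply this with $b=1$ on the segment from $\omega_0$ to $\omega_1$ to get $|g(\omega_1)|\le C\delta$. If $\omega=(Q,K)$, apply it in $K$ with $b=1$ and then in $Q$ with $b=M$:

$$
|g(Q_1,K_1)|\le C\max_{|\beta|<M}|\partial_K^\beta g(Q_1,K_0)|\le C\max_{|\beta|<M,\ |\beta'|<M^2}|\partial_Q^{\beta'}\partial_K^\beta g(Q_0,K_0)|\le C\delta.
$$

By Cauchy's estimates and the Leibniz rule, the derivatives of $G$ at $\omega=0$ through order $2n$ are $O(\delta)$. Hence, for unit vectors $u,v$, the Taylor coefficients of $G$ along $W=tuv^\top$ are $O(\delta)$ through degree $n$. In the case $\omega=(Q,K)$, use $Q=sue_1^\top$, $K=sve_1^\top$ and $t=s^2$.

Let $\Lambda(s)=\ln\frac1n\sum_je^{s\langle x_j,v\rangle}$, with cumulants $\chi_p=\Lambda^{(p)}(0)$. Along this line,

$$\langle G,v\rangle=\chi_1+\frac1n\sum_i\Lambda'\big(t\langle x_i,u\rangle\big).$$

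The constant coefficient is $2\chi_1$. For $p\ge1$, the coefficient of $t^p$ is $\frac{\chi_{p+1}}{n\,p!}\sum_i\langle x_i,u\rangle^p$.

Choose $u$ parallel to a longest row. Then $\sum_i\langle x_i,u\rangle^p\ge n^{-p/2}$ for even $p$, so all cumulants of odd order at most $n$ are $O(\delta)$. An odd moment is a sum of products of cumulants, each containing a cumulant of odd order. The remaining factors are bounded. Since $v$ was arbitrary, $a(X)\le C\delta$. ∎

The next lemma shows that the later layers, which determine $h$, can rarely cancel this mean.

**Lemma 3.** *Let $\Delta$ be as in Lemma 1, and let $0<S(X)<\infty$. Put $\Delta(\omega)=\Delta(\varphi_{W(\omega)}(X))$. Then $|\Delta(\omega)|\le CS(X)$ on $\Omega$, and for $0<t<1$,*

$$\operatorname{Leb}\{\omega\in\Omega:|\Delta(\omega)|<tS(X)\}\le Ct^{1/N}.$$

*Proof.* Normalize $\|X\|_F=1$. By (2), there is a constant $y_*\ge1$ such that $|y(X)|\ge y_*$ implies $|\Delta(\omega)|\asymp|y(X)|\asymp S(X)$ on $\Omega$. Both claims follow in that case.

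Otherwise $X$ lies in the compact set $\mathcal K=\{\|X\|_F=1,\ |y|\le y_*\}$, where $S\asymp a$ by (3). Let $Z'=Z(\varphi_{W(\omega)}(X))$ and

$$H(\omega,X)=\|Z'\|_F\,h\big(Z'/\|Z'\|_F\big).$$

Then $\Delta(\omega)=(G-H)/\|Z'\|_F$. As in (2), $\|Z'\|_F\asymp1$ for $\omega\in\Omega^+$ and $X$ in a fixed small neighborhood of $\mathcal K$. On this region, the joint derivatives through order $r$ are $O(1)$ for $G$ and $O(c)$ for $H$.

Each $\partial_\omega^\beta G$ and $\partial_\omega^\beta H$ is odd symmetric in $X$. Lemma 6 therefore gives, for $|\beta|\le N+1$ and $\omega\in\Omega^+$,

$$|\partial_\omega^\beta G|\le Ca(X),\qquad|\partial_\omega^\beta H|\le Cc\,a(X).$$

The case $\beta=0$ proves the upper bound.

Put $F=(G-H)/a(X)$, so $\|F\|_{C^{N+1}(\Omega^+)}\le C$. For small $c$, Lemma 2 gives $\max_{|\beta|\le N}|\partial^\beta F|\ge1/C$ at every point of $\Omega$. Lemma 7 now gives the measure bound. ∎

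### A.3 Bounds on the Decay of Asymmetry

Call a state *balanced* if $|\langle\mu,v\rangle|\le|Zv|$ for all $v\in\mathbb R^m$. Since $X$ has full column rank, so does $Z$ for a balanced state.

Whenever $Z$ has full column rank, let $\sigma_1\ge\dots\ge\sigma_m$ be its singular values, and define

$$\varepsilon(X)=\sigma_m/\sigma_1,\qquad B=(Z^\top Z)^{1/2},\qquad U=\operatorname{wh}(X)=XB^{-1}.$$

For a balanced state, the whitened matrix $U$ lies in the compact set

$$\mathcal U=\{U:Z(U)^\top Z(U)=I,\ |\mu(U)|\le1\}.$$

Put $\Phi(X)=\max\{|\mu(U)|,\ a(Z(U))\}$. Multiplying $X$ on the right by an invertible matrix multiplies $U$ on the right by an orthogonal matrix, so it leaves $\Phi$ unchanged. On $\mathcal U$ we have $|a(U)-a(Z(U))|\le C|\mu(U)|$ and $a(U)\ge n|\mu(U)|$. Thus $\Phi(X)\asymp a(U)$ for balanced $X$.

**Lemma 4.** *If $X$ is balanced, $\|W\|\le c$ and $X'=\varphi_W(X)$, then*

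$$\Phi(X')\ge e^{-Cc^2}\Phi(X),\qquad\varepsilon(X')\ge e^{-c/n-Cc^2}\varepsilon(X).$$

*Proof.* Put $s=\|X\|_F^2$ and $V=BWB/s$, so $\|V\|\le c$. Then $X'=U_VB$, where

$$U_V=\big(I+\operatorname{softmax}(UVU^\top)\big)U.$$

For small $T$,

$$\operatorname{softmax}(T)=J+\tfrac1nT(I-J)+O(\|T\|^2).\tag{5}$$

Since $U^\top(I-J)U=I$, this gives

$$Z(U_V)=Z(U)(I+V/n)+O(\|V\|^2).\tag{6}$$

Hold $V$ fixed and, for $0\le t\le1$, consider

$$U(t)=\operatorname{wh}\big(U_{tV}(I+tV/n)^{-1}\big)$$

as a function of $U$ in a fixed small neighborhood of $\mathcal U$. It is smooth in $(tV,U)$ and commutes with permutations and negation. For odd $p\le n$ and a unit vector $v$, let $M(t)=\sum_i\langle z_i(t),v\rangle^p$, where the $z_i(t)$ are the rows of $Z(U(t))$.

The functions $\partial_t\mu(U(t))$ and $M''(t)$ are odd symmetric in $U$. Their $C^{N_0}$ norms are $O(c)$ and $O(c^2)$ respectively. By Lemma 6, at $U=\operatorname{wh}(X)$,

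$$|\partial_t\mu(U(t))|\le Cc\,\Phi(X),\qquad|M''(t)|\le Cc^2\Phi(X).$$

At this point $\mu(U(0))=2\mu(U)$ and $Z(U(0))=Z(U)$, and (6) gives $M'(0)=0$. Hence

$$|\mu(U(1))|\ge2|\mu(U)|-Cc\,\Phi(X),\qquad a(Z(U(1)))\ge a(Z(U))-Cc^2\Phi(X).$$

The larger of the two left sides equals $\Phi(X')$. Using whichever term attains the maximum in $\Phi(X)$ proves the first claim.

For the second, put $\Sigma=Z^\top Z=B^2$. By (6),

$$\Sigma'=\Sigma+\frac{\Sigma(W+W^\top)\Sigma}{ns}+B\,O(c^2)\,B.$$

In the positive semidefinite order,

$$(1-Cc^2)\Sigma-\frac{2c}{ns}\Sigma^2\preceq\Sigma'\preceq(1+Cc^2)\Sigma+\frac{2c}{ns}\Sigma^2.$$

For small $c$, the scalar polynomials defining both bounds are increasing on $[0,s]$. The min-max principle gives

$$|\ln(\sigma_j'/\sigma_j)|\le\frac{c\sigma_j^2}{ns}+Cc^2.$$

If $m\ge2$, add the cases $j=1$ and $j=m$ and use $\sigma_1^2+\sigma_m^2\le s$. If $m=1$, then $\varepsilon=1$ always. ∎

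To first order, then, the victim can hide asymmetry only by making the tokens ill-conditioned. The next lemma bounds how much this can hide, and is the source of the integer $q$.

**Lemma 5.** *Every balanced state satisfies $a(X/\|X\|_F)\ge C^{-1}\varepsilon(X)^q\,\Phi(X)^C$.*

*Proof.* Rotate coordinates so that $B=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$. Write the rows of $U$ as $(b_i,w_i)\in\mathbb R\times\mathbb R^{m-1}$. Define

$$
T(U)=\max\Big\{\Big|\sum_ib_i^jw_i^\beta\Big|:\ 0\le j<2n,\ |\beta|\le q,\ j+|\beta|\text{ odd}\Big\}.
$$

The corresponding sums for $X/\|X\|_F$ are odd symmetric polynomials, so by Lemma 6 they are $O(a(X/\|X\|_F))$. A balanced state has $\|X\|_F\asymp\sigma_1$. Passing from $U$ to $X/\|X\|_F$ therefore multiplies each sum by a factor of at least $\varepsilon^{|\beta|}/C$. Thus

$$a(X/\|X\|_F)\ge\varepsilon^q\,T(U)/C.\tag{7}$$

We claim that any $U\in\mathcal U$ with $T(U)=0$ is antipodal. For such $U$, the rows of $U$ and of $-U$ have the same sums of $b^jw^\beta$ for all $j<2n$ and $|\beta|\le q$. Together they have at most $2n$ distinct first coordinates. By Lagrange interpolation in $b$, for each real $t$ the multisets

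$$\{w_i:b_i=t\}\quad\text{and}\quad\{-w_i:b_i=-t\}$$

have the same size $n_t$ and the same power sums through degree $q$. A multiset of $n_t$ vectors is determined by its power sums through degree $n_t$ (Section A.6).

- If $t\ne0$, then $n_t=n_{-t}\le\lfloor n/2\rfloor\le q$, because $n\ge5$. So the two multisets agree.
- The first column of $U$ is nonzero, so $n_t=n_{-t}\ge1$ for some $t\ne0$, and hence $n_0\le n-2$. At $t=0$ the power sums of even degree agree automatically, and every odd degree at most $n_0$ is at most $q$. So these multisets agree too.

This proves the claim.

We now use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f=0$ implies $g=0$, then $|g|^\nu\le C|f|$ for some positive integer $\nu$ and constant $C$. With $f=T$ and $g=a$ on $\mathcal U$, it gives $a(U)^\nu\le CT(U)$. Combine this with (7) and $a(U)\asymp\Phi(X)$. ∎

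### A.4 Proofs of Theorems 1 and 2

*Proof of Theorem 2(1).* If $S(X_{k-1})$ is zero or infinite, the state is antipodal or has identical rows. Layers preserve both properties, so the bounds are trivial.

Otherwise, Lemmas 1 and 3 give the upper bound. With $t=L^{-3N}$, they give the lower bound outside a subset of $\Omega$ of measure at most $CL^{-3}$. These measures have a finite sum over all $L$ and $k\le L$. By the Borel–Cantelli lemma, Lebesgue-almost every $\omega$ lies in only finitely many of the sets. Since $\omega$ has a density, the result follows. ∎

*Proof of Theorem 2(2).* We may assume $Z(X)\ne0$. Let $l_0\le\infty$ be the first index at which $X_l$ is not balanced.

If $l_0>0$, then $\Phi(X)>0$, because $\operatorname{wh}(X)$ is not antipodal. Lemma 4 gives, for finite $l\le l_0$,

$$\Phi(X_l)\ge e^{-Cc^2l}\Phi(X),\qquad\varepsilon(X_l)\ge e^{-(c/n+Cc^2)l}\varepsilon(X).\tag{8}$$

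Lemma 5 then proves the claim for $l<l_0$.

If $l_0<\infty$, choose a unit vector $v$ with $|\langle\mu_{l_0},v\rangle|>|Z_{l_0}v|$. By (1), each victim layer satisfies

$$
|\langle\mu',v\rangle|\ge2|\langle\mu,v\rangle|-Cc|Zv|,\quad|Z'v|\le(1+Cc)|Zv|,\quad\|Z'\|_F\le(1+Cc)\|Z\|_F.
$$

So the strict inequality persists, and $|\langle\mu_l,v\rangle|/\|Z_l\|_F$ is nondecreasing for $l\ge l_0$. This ratio is a lower bound for $S(X_l)$. If $l_0=0$, its initial value is a positive number depending only on $X$. If $l_0>0$, its initial value is at least $\varepsilon(X_{l_0})/\sqrt m$, and (8) finishes the proof. ∎

*Proof of Theorem 1(1).* Antipodal inputs keep mean zero, so they do not collapse.

Let $X$ be non-antipodal and write $\alpha=\bar\alpha-\delta$. We have $\ln\rho=c/n+O(c^2)$, $(1-\bar\alpha)\ln2=\bar\alpha q\ln\rho$ and $1-\bar\alpha=O(c)$. By Theorem 2, almost surely,

$$
\begin{aligned}
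\liminf_{L\to\infty}\frac1L\ln|y(\hat f_{k,L}(X))|&\ge(1-\alpha)(\ln2-Cc)-\alpha(q\ln\rho+Cc^2)\\
&\ge\delta(\ln2-Cc)-Cc^2.
\end{aligned}
$$

This is positive once $\delta$ exceeds a suitable constant times $c^2$. Intersect these events over the countable set $\mathcal X$. ∎

*Proof of Theorem 1(2).* Here $c>0$ is arbitrary and we work in $\mathbb R^d$.

**The input.** Put $\theta_j=\cos(2\pi j/q)$ for $1\le j\le q$, and $\theta_{n-2}=0$ if $n$ is even. Expanding the cosine in exponentials and summing over roots of unity gives

$$\sum_j\theta_j^p=0\quad(p<q,\ p\text{ odd}),\qquad\sum_j\theta_j^q=q\,2^{1-q}.\tag{9}$$

Let $X[\lambda]$ have rows $\lambda e_1,-\lambda e_1,\theta_1e_2,\dots,\theta_{n-2}e_2$, and set $X^\star=X[1]$. By (9), $X^\star$ has mean zero and is not antipodal. Moreover $S(X[\lambda])\asymp\lambda^{-q}$ for $\lambda\ge1$.

**The victim.** For $0\le w\le c$, the matrix $W=we_1e_1^\top$ is realized by a pair $K=Q$ of norm at most $D$. Under this layer the last $n-2$ tokens attend uniformly and stay fixed. Direct computation on the first two gives $\varphi_W(X[\lambda])=X[\lambda']$, where

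$$
\lambda'=\lambda\Big(1+\frac{2\sinh\xi}{n-2+2\cosh\xi}\Big),\qquad\xi=\frac{w\lambda^2}{2\lambda^2+|\theta|^2}.
$$

With $w=0$, $\lambda$ stays constant. With $w=c$ at every step, $\lambda\to\infty$ and $\lambda'/\lambda\to\rho$. This also verifies the rate stated in Remark 3.

We build the victim in blocks, starting from $L_0=0$. Suppose layers $1,\dots,L_{j-1}$ have been chosen. For a large $L$ and $k=\lceil\alpha L\rceil$, give layers $L_{j-1}+1,\dots,k-1$ a common weight $w$. The amplitude $\lambda$ entering layer $k$ is continuous in $w$. It is independent of $L$ when $w=0$, and equals $\rho^{\alpha L+o(L)}$ when $w=c$.

The condition $\alpha>\bar\alpha$ says that $\rho^\alpha>2^{(1-\alpha)/q}$. So for large $L$, some $w\in[0,c]$ gives

$$\lambda^q=2^{L-k}.\tag{10}$$

Fix such $L=L_j$ and $w$, and give layers $k,\dots,L_j$ zero weights.

**The distilled layer.** Fix any $\hat W$, and put $\epsilon=1/\lambda$. For $\tau\in\mathbb R^{n-2}$, let $Y(\tau)$ be the image under $\varphi_{\hat W}$ of the matrix with rows $e_1,-e_1,\tau_1e_2,\dots,\tau_{n-2}e_2$. The state after layer $k$ is $\lambda Y(\epsilon\theta)$.

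The function $\mu(Y(\tau))$ is analytic, symmetric and odd in $\tau$. Its homogeneous Taylor term of odd degree $p$ is a polynomial in the power sums of degree at most $p$, and each monomial contains a power sum of odd degree. By (9), the terms with $p<q$ vanish at $\theta$. Thus, as $\epsilon\to0$,

$$\mu(Y(\epsilon\theta))=\epsilon^q\gamma+o(\epsilon^q),$$

where $\gamma\in\mathbb R^d$ is real analytic in $(\hat K,\hat Q)$. Also $Y(0)=\zeta e_1^\top$ with $\zeta\ne0$ and $\zeta\perp\mathbf 1$, since layers preserve the row space and antipodality.

A layer with zero weights doubles $\mu$ and fixes $Z$. By (10), along the depths $L_j$,

$$
\lambda^{-1}\hat f_{k,L}(X^\star)=Z(Y(\epsilon\theta))+\epsilon^{-q}\,\mathbf 1\mu(Y(\epsilon\theta))^\top\longrightarrow\zeta e_1^\top+\mathbf 1\gamma^\top.
$$

The rows of this limit are not all equal. It has rank two whenever the second coordinate $\gamma_2$ is nonzero.

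**The rank.** The zero set of a nonzero real analytic function is null, so it suffices to find one pair with $\gamma_2\ne0$. Take $\hat W=e_1e_2^\top$, which is available for every $d_Q\ge1$.

Let $s=2+\epsilon^2|\theta|^2$, and let $\Lambda$ be the cumulant generating function of the uniform distribution on the list $(0,0,\theta_1,\dots,\theta_{n-2})$. The second coordinate of $\mu(Y(\epsilon\theta))$ equals

$$\frac\epsilon n\big(\Lambda'(\epsilon/s)+\Lambda'(-\epsilon/s)\big).$$

By (9), the odd cumulants of order below $q$ vanish, and the cumulant of order $q$ is $q2^{1-q}/n$. Therefore

$$\gamma_2=\frac{2q\,4^{1-q}}{n^2(q-1)!}\ne0.$$

This proves part (2).

Parts (1) and (2) give $\bar\alpha-Cc^2\le\alpha^*\le\bar\alpha$. The expansion of $\alpha^*$ follows from $\ln\rho=c/n+O(c^2)$. ∎

### A.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Every state is antipodal and so has mean zero. Layers with zero weights fix such states. For the zero victim the output is therefore $\varphi_{\hat W}(X)$, which has the rank of $X$. ∎

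*Proof of Proposition 2.* Fix $c'\in(n,c)$. For $0<b\le1$, put

$$u=(1,-1,b,-b,0,\dots,0)^\top,\qquad A=\operatorname{softmax}(-c'uu^\top/|u|^2),\qquad u'=(I+A)u.$$

As $b\to0$, we have $u_3'=b(1-c'/n)+O(b^3)$, which is negative for small $b$. At $b=1$, we have $u_3'>0$, because $(Au)_3>-1$. Choose $b\in(0,1)$ with $u_3'=0$. By symmetry, $u'=(u_1',-u_1',0,\dots,0)^\top$ with $u_1'>0$.

Let $v'=e_3-e_5\in\mathbb R^n$ and $v=(I+A)^{-1}v'$. Let $X$ have columns $u,\delta v,0,\dots,0$, and take

$$W_1=-c'\,\frac{\|X\|_F^2}{|u|^2}\,e_1e_1^\top.$$

For small $\delta>0$ this rank-one matrix has norm at most $c$, so it is an allowed victim layer. Its attention matrix at $X$ is $A$. Hence $X_1$ has nonzero columns $u'$ and $\delta v'$, and is antipodal of rank two.

Suppose $X$ were antipodal, with $\Pi X=-X$. Then $\Pi u=-u$, so $\Pi$ exchanges coordinates 3 and 4 and commutes with $A$. From $\Pi v=-v$ we would get $\Pi v'=-v'$. This is impossible, since $v_3'=1$ and $v_4'=0$.

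Give all other victim layers zero weights. Then $\hat f_{k,L}(X)=\varphi_{\hat W}(X_1)$ for $2\le k\le L$, and this matrix has rank two. ∎

### A.6 Technical Lemmas

We use the theorem on multisymmetric polynomials (Weyl, 1939, Chapter II). The real polynomials in $\ell$ vectors that are invariant under permuting the vectors are generated by the power sums $\sum_ix_i^\beta$ with $1\le|\beta|\le\ell$. Invariant polynomials separate the orbits of a finite group, so these power sums determine the multiset of vectors. In particular, $a(X)=0$ exactly when $X$ is antipodal.

**Lemma 6.** *Let $\mathcal K\subset\mathcal O\subset\mathbb R^{n\times m}$ be invariant under the maps $X\mapsto\pm\Pi X$, with $\mathcal K$ compact and $\mathcal O$ open. Every smooth odd symmetric $f$ on $\mathcal O$ satisfies*

$$|f(X)|\le C_{\mathcal K,\mathcal O}\,\|f\|_{C^{N_0}(\mathcal O)}\,a(X)\qquad(X\in\mathcal K).$$

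*Proof.* We may assume $f$ is scalar. Multiplying by a fixed invariant cutoff equal to one on $\mathcal K$ extends $f$ to the whole space.

Fix $X\in\mathcal K$ and list its orbit, with repetitions, as $Y_0,\dots,Y_{N_0-1}$. The Kergin interpolant (Kergin, 1980; Micchelli, 1980) agrees with $f$ at these points and is given by

$$
p(Y)=\sum_{j=0}^{N_0-1}\int_{t_i\ge0,\ t_1+\dots+t_j\le1}\nabla^jf\Big(Y_0+\sum_{i=1}^jt_i(Y_i-Y_0)\Big)[Y-Y_0,\dots,Y-Y_{j-1}]\,dt.
$$

It has degree less than $N_0$, and its coefficients are bounded by a constant times $\|f\|_{C^{N_0}}$, uniformly for $X\in\mathcal K$.

Average $\pm p(\pm\Pi Y)$ over all $\Pi$ and both matching signs. The result $\tilde p$ is odd symmetric, obeys the same bounds, and satisfies $\tilde p(X)=f(X)$.

By Weyl's theorem, the odd symmetric polynomials of degree less than $N_0$ have a finite basis of products of power sums, each with a factor of odd degree at most $n$. That factor is, up to a constant, a coefficient of one of the polynomials $v\mapsto\sum_i\langle x_i,v\rangle^j$ that define $a$. It is therefore $O(a(X))$. The other factors are bounded on $\mathcal K$. Expanding $\tilde p$ in this basis proves the lemma. ∎

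**Lemma 7.** *Suppose $F$ is smooth, $\|F\|_{C^{N+1}(\Omega^+)}\le C_1$, and $\max_{|\beta|\le N}|\partial^\beta F|\ge1/C_1$ throughout $\Omega$. Then*

$$\operatorname{Leb}\{\omega\in\Omega:|F(\omega)|\le t\}\le C_2\,t^{1/N}\qquad(t>0),$$

*where $C_2$ depends only on $C_1$, $n$ and $R$.*

*Proof.* Constants in this proof may depend on $C_1$. Since $\Omega$ has bounded volume, it suffices to treat small $t$.

We use the one-dimensional sublevel estimate (see Carbery et al., 1999). If $j\ge1$ and $|\psi^{(j)}|\ge1$ on an interval, then $\{|\psi|\le t\}$ has measure at most $C_jt^{1/j}$ in that interval.

Fix $\omega_0\in\Omega$. By equivalence of norms on homogeneous polynomials, there are a component $F_i$, an order $j\le N$ and a unit direction $e$ with $|\partial_e^jF_i(\omega_0)|\ge1/C$. The $C^{N+1}$ bound keeps this derivative at least $1/(2C)$ in absolute value on a ball around $\omega_0$ whose radius is independent of $\omega_0$.

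If $j=0$, the sublevel set misses this ball for small $t$. If $j\ge1$, apply the one-dimensional estimate on each line parallel to $e$ and integrate. The sublevel set then has measure at most $Ct^{1/N}$ in the ball. A bounded number of such balls covers $\Omega$. ∎
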